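\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\sign}{\operatorname{sign}}
\allowdisplaybreaks

\begin{document}

\title{On the Minimal Order of Generically Smooth Finite-Time Estimators and Adaptive Controllers under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gradient law with $p$ states estimates $p$ parameters exponentially fast from any bounded, persistently exciting regressor. Finite-time schemes use instead a regressor extension, whose state is a matrix. This paper proves that quadratically many states are unavoidable for \emph{regular} estimators. These are the deterministic estimators whose state, under pulse inputs, is a $C^2$ function of the data on a dense open set. They may have resets, time-varying gains and non-Lipschitz terms. The minimal order of a regular estimator that converges in finite time for every bounded, persistently exciting regressor is exactly $\lfloor (p+1)^2/4\rfloor$, however long the settling time is allowed to be. The minimum is attained with resets. A continuous time-invariant estimator of order $\lfloor (p+2)^2/4\rfloor$ is also constructed; for large $p$ this halves the order of the Kreisselmeier and least-squares extensions. For Euler--Lagrange systems with $n$ degrees of freedom and known inertia, the minimal order of regular schemes is $p^2/4+O(p+n)$ in two problems: continuous finite-time regulation when the only uncertainty is a force with a measured exogenous regressor, and, under a rank condition, finite-time identification of the potential energy from the power balance.
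\end{abstract}

\section{Introduction}

Classical adaptive control spends one integrator on each unknown parameter. This is the case for the robot controllers of Slotine and Li \cite{SL} and of Tomei \cite{Tomei}. It is also the case for the gradient estimator, which converges exponentially when its regressor is Persistently Exciting (PE) \cite{SB}.

Finite-Time (FT) designs are much larger. The identifier of \cite{AG}, the FT versions of Dynamic Regressor Extension and Mixing (DREM) \cite{OAPAB} and the hybrid estimator of \cite{JSS} all propagate a $p\times p$ matrix, where $p$ is the number of parameters. The contrast is clear in the composite controller of Cruz-Zavala, Moreno and Lor\'ia \cite{CML} for Euler--Lagrange (EL) systems. Its feedback is as simple as Tomei's, with fractional powers replacing linear terms. Its adaptation law, however, needs the extension of Kreisselmeier \cite{Kr} or a least-squares extension \cite{ORA}, each with at least $p(p+3)/2$ states. Gradient laws with fractional powers keep the order $p$, but their FT guarantees use injectivity conditions on the regressor \cite{Rios,BAP}. Is the extension an artifact of these designs, or is it the price of FT convergence?

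Quadratic memory bounds are known when the data cannot be replaced. Dagan, Kur and Shamir \cite{DKS} prove one, in bits, for a single pass over $p$ linear equations, and \cite{JA} gives the state dimension needed to accumulate polynomial losses exactly. Under PE the situation is different. An estimator may discard any part of the data, since equally informative data keep arriving, and it may use its current estimate to process them. For an unlimited supply of random equations over the two-element field, Raz \cite{Raz} proved that subquadratic memory forces exponentially many samples; see \cite{GRT,Quantum} for later developments. Over the reals, Sharan, Sidford and Valiant \cite{SSV} showed that $p^2/4$ bits force $\Omega(p\log\log(1/\epsilon))$ samples for accuracy $\epsilon$, in a suitable range of $\epsilon$. These results count bits and do not bound the number of real states. We know of no earlier superlinear lower bound on the order of an FT estimator under PE.

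This paper determines that order for regular estimators, that is, those whose state depends in a $C^2$ way on generic pulse data. Put
\begin{equation}\label{orders}
 m_*:=\Big\lfloor \frac{(p+1)^2}{4}\Big\rfloor,\qquad
 m_c:=\Big\lfloor \frac{(p+2)^2}{4}\Big\rfloor .
\end{equation}
The minimal order is $m_*$. With fewer states, FT convergence fails for generic data, even if the regressor is known to be arbitrarily close to a periodic one. The order $m_*$ is attained with resets, and the order $m_c$ by a continuous time-invariant differential equation. For regular continuous controllers of an EL system subject to an uncertain exogenous force, the lower bound is $m_*-2n$. It holds for direct, indirect and composite schemes alike, whether or not they estimate the parameters. Schemes that are not regular are outside the scope of the lower bounds.

Three ingredients are borrowed. Stopping a learner when it first knows a given number of equations is an idea of Raz \cite{Raz}. Counting real variables through ranks of differentials goes back at least to Abelson \cite{Ab}. That row-by-row elimination needs only about $p^2/4$ storage locations is classical; see the methods of \cite{ABS}. The new step in the lower bound is a surjectivity property that survives any number of rounds of learning and forgetting (Lemma~\ref{lem:grass}). The new step in the continuous design is a clock driven by the excitation, which makes every pivot equal to one.

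Section~\ref{sec:model} defines the estimators, the plant and the problems. Section~\ref{sec:design} describes the reduced-order schemes, and Section~\ref{sec:main} contains the main results. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The appendices prove two claims and the technical lemmata.

\medskip
\noindent{\bf Notation.} We write $\lceil z\rfloor^a=|z|^a\sign(z)$ and $z_+=\max\{z,0\}$. The standard basis of $\R^p$ is $e_1,\dots,e_p$, extended by $e_{k+p}=e_k$. Smooth means $C^\infty$. The manifold of $c$-dimensional subspaces of $\R^p$ is $\Gr(c,p)$; its dimension is $c(p-c)$. A set is \emph{meagre} if it is a countable union of nowhere dense sets, and \emph{residual} if its complement is meagre.

\section{Model and problem statement}\label{sec:model}

Consider the linear regression
\begin{equation}\label{lre}
 y(t)=\varphi(t)^\top\theta,\qquad t\ge0,
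\end{equation}
where the constant $\theta$ lies in a known nonempty open set $\Theta\subset\R^p$. All regressors $\varphi$ are bounded and right-continuous. A regressor is PE if there are $T,\mu>0$ such that
\begin{equation}\label{pe}
 \int_t^{t+T}\varphi(s)\varphi(s)^\top ds\ge\mu I\qquad\forall t\ge0 .
\end{equation}

An \emph{estimator of order $m$} is a deterministic system with inputs $(\varphi,y)$, state $x(t)\in\R^m\times\mathbb N$ and output $\hat\theta(t)=h(t,x(t))$, where $h$ is Borel measurable. Deterministic means that, for $t'>t$, the state $x(t')$ is a function of $t$, $t'$, $x(t)$ and the inputs on $[t,t')$. The designer chooses $x(0)$. The integer component is an optional logic variable and is not counted. Solutions with resets are taken left-continuous.

The estimator is \emph{FT convergent} if, for every $\theta\in\Theta$ and every PE regressor, $\hat\theta(t)=\theta$ for all sufficiently large $t$. Neither stability nor a bound on the settling time is required.

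The lower bounds use only pulse trains. Fix a smooth function $\omega\not\equiv0$ on $[0,1]$ and a number $0<\varepsilon\le1/(2\sqrt p)$. Let $B_k$ be the open ball of radius $\varepsilon$ about $e_k$, and put
\begin{equation}\label{pulse}
 \varphi(t)=\omega(t-k+1)\,\psi_k,\qquad t\in[k-1,k),\quad \psi_k\in B_k,\quad k\ge1 .
\end{equation}
These regressors are PE, with common constants (Lemma~\ref{lem:pe}). They are piecewise constant if $\omega\equiv1$, and smooth if $\omega$ has compact support in $(0,1)$. The inputs on $[k-1,k)$ are determined by $\psi_k$ and $\eta_k:=\psi_k^\top\theta$. Hence the sampled state $x_k:=x(k)$ satisfies
\begin{equation}\label{rec}
 x_k=F_k(x_{k-1},\psi_k,\eta_k)
\end{equation}
for some maps $F_k$. We write $x_k=X_k(\xi)$, where
\[
 \xi=(\theta,\psi_1,\dots,\psi_k)\in D_k:=\Theta\times B_1\times\dots\times B_k .
\]
The space $D_\infty:=\Theta\times\prod_{k\ge1}B_k$ carries the product topology. It is completely metrizable, so its residual subsets are dense.

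\begin{assumption}[Regularity]\label{ass}
For some choice of $\omega$ and $\varepsilon$, each $X_k$ is of class $C^2$ on a dense open subset of $D_k$. In particular, the logic variable is locally constant there.
\end{assumption}

A system that satisfies Assumption~\ref{ass} is called \emph{regular}. No bounds on the derivatives are imposed, and nothing is asked of $h$ beyond measurability. Two general classes are regular.
\begin{itemize}
\item[(P1)] Forward complete differential equations with a $C^2$ right-hand side are regular, by differentiable dependence on parameters.
\item[(P2)] A system is regular if each $F_k$ is given by finitely many arithmetic operations, comparisons, real powers, exponentials and logarithms. Indeed, such maps are definable in an o-minimal structure \cite{Wilkie}, so their compositions are $C^2$ outside a set of lower dimension \cite[Ch.~7]{vdD}.
\end{itemize}
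Regular estimators with non-Lipschitz dynamics appear in Sections~\ref{sec:design} and~\ref{sec:ex}.

\begin{remark}\label{rem:need}
Some hypothesis of this kind is necessary. A Borel bijection $\R^m\to\R$ turns an estimator of order $m\ge1$ into one of order one with the same output.
\end{remark}

For the control problem, consider the fully actuated EL system
\begin{equation}\label{el}
 M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+b\,\varphi(t)^\top\theta,\qquad q\in\R^n .
\end{equation}
Here $M$, $C$ and $g$ are smooth and known, $\mu_mI\le M(q)\le\mu_MI$ with $\mu_m>0$, and $\dot M=C+C^\top$. The unit vector $b$ is known, and $\varphi$ is a measured exogenous signal. Thus the uncertain part of the potential energy is $-b^\top q\,\varphi(t)^\top\theta$. As in \cite{CML}, excitation is imposed on a filtered regressor,
\begin{equation}\label{filt}
 \dot\Omega=-\Omega+\varphi,\qquad\Omega(0)=0 .
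\end{equation}

A \emph{continuous controller of order $m$} has the form
\begin{equation}\label{ctrl}
 \dot x=f(t,x,q,\dot q,\varphi),\qquad \tau=h_c(t,x,q,\dot q,\varphi),\qquad x\in\R^m,
\end{equation}
with $f$ and $h_c$ continuous. The value $x(0)$ may depend on $(q(0),\dot q(0))$. We require forward uniqueness of solutions, both for \eqref{ctrl} with given inputs and for the closed loop. The closed loop is then a deterministic system of order $m+2n$ with inputs $(\varphi,y)$. The controller is \emph{regular} if this system satisfies Assumption~\ref{ass} for at least one initial condition of the plant. Given $q_d\in\R^n$, the controller is \emph{FT regulating} if $q(t)=q_d$ for all large $t$, for every initial condition of the plant, every $\theta\in\Theta$ and every $\varphi$ such that $\Omega$ is PE.

The goal is to find the least order of a regular FT convergent estimator and of a regular FT regulating controller.

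\section{Reduced-order finite-time estimation and control}\label{sec:design}

Both estimators below eliminate the parameters one at a time. At the start of stage $k$ they hold numbers $z_{ij}$, $1\le i<k\le j\le p+1$, intended to satisfy
\begin{equation}\label{inv}
 \theta_i+\sum_{j=k}^p z_{ij}\theta_j=z_{i,p+1},\qquad i<k .
\end{equation}
For $k=1$ this is empty, and for $k=p+1$ it says that $z_{i,p+1}=\theta_i$. With $w:=(\varphi^\top,y)^\top\in\R^{p+1}$, define the residuals of stage $k$ by
\begin{equation}\label{res}
 \rho_j:=w_j-\sum_{i<k}w_iz_{ij},\qquad k\le j\le p+1 .
\end{equation}
If \eqref{inv} holds, then substitution in \eqref{lre} gives the reduced regression
\begin{equation}\label{red}
 \rho_{p+1}=\sum_{j=k}^p\rho_j\theta_j .
\end{equation}

\medskip
\noindent{\bf Estimator with resets.} The logic variable is $k$, initially $1$. The state is constant between resets. If $k\le p$, a reset occurs at the first time $t$ at which $(1+t)|\rho_k|\ge1$. It sets
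\begin{equation}\label{reset}
 z_{kj}^+=\frac{\rho_j}{\rho_k},\qquad z_{ij}^+=z_{ij}-z_{ik}z_{kj}^+\quad(i<k<j),\qquad k^+=k+1,
\end{equation}
and discards the entries $z_{ik}$. The output is $\hat\theta_i=z_{i,p+1}$ if $k=p+1$, and zero before. Stage $k$ holds $(k-1)(p+2-k)\le m_*$ numbers, so the order is $m_*$.

\medskip
\noindent{\bf Continuous estimator.} Choose smooth nonnegative functions $\alpha,\beta,\chi$ on $\R$ as follows. The functions $\alpha$ and $\chi$ have compact support in $(0,\frac12)$, with $\chi\le1$ and $\chi=1$ on the support of $\alpha$. The function $\beta$ has compact support in $(\frac12,1)$. Finally, $\int\alpha=1$ and $\int\beta=\pi$. Put
\[
 S(z):=\lceil z\rfloor^{1/2}+\lceil z\rfloor^{3/2}.
\]
The state consists of a clock $\sigma$ and $m_c-1$ scalar registers, all initially zero. Stage $k\le p$ is the region $k-1\le\sigma\le k$. There, with $s:=\sigma-k+1$,
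\begin{subequations}\label{est}
\begin{align}
 \dot\sigma&=1-\chi(s)+\chi(s)\rho_k^2,\label{esta}\\
 \dot z_{kj}&=\alpha(s)\rho_k\rho_j, && k<j,\label{estb}\\
 \dot z_{ik}&=-\beta(s)S(z_{ik}), && i<k,\label{estc}\\
 \dot z_{ij}&=-\beta(s)S(z_{ik})z_{kj}, && i<k<j.\label{estd}
\end{align}
\end{subequations}

Each symbol $z_{ij}$ names a register, and registers are reused. Call the pair $(i,j)$, $1\le i<j\le p+1$, \emph{active} in stage $k$ if $i\le k\le j$. There are $k(p+2-k)-1\le m_c-1$ active pairs. Going through $k=1,\dots,p$, we can therefore assign to each new pair $(k,j)$ a register used by no other pair active in stage $k$. This assignment is fixed in advance. Registers without an active pair are held constant. The output $\hat\theta_i$ is the register assigned to $(i,p+1)$.

For $\sigma\notin[0,p]$ all registers are constant and $\dot\sigma=\varsigma(\sigma)$. Here $\varsigma\ge0$ is smooth, equals $1$ for $\sigma\le p+3$ and vanishes for $\sigma\ge p+4$. Near each stage boundary the equations reduce to $\dot\sigma=1$ with constant registers. Hence they define one continuous time-invariant vector field on $\R^{m_c}$.

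\medskip
\noindent{\bf Adaptive controller.} For \eqref{el}, use \eqref{filt} together with
\begin{equation}\label{mom}
 \dot\varrho=-\varrho+b^\top\big(M\dot q+\tau+C^\top\dot q-g\big),\qquad
 y_f:=b^\top M\dot q-\varrho,
\end{equation}
initialized so that $y_f(0)=0$. Since $\frac{d}{dt}(M\dot q)=\tau+C^\top\dot q-g+b\varphi^\top\theta$, we have $\dot y_f=-y_f+\varphi^\top\theta$. Thus $y_f=\Omega^\top\theta$ for any torque. The estimator \eqref{est} is driven by $(\Omega,y_f)$.

Let $\tilde q:=q-q_d$, $E:=(\tilde q^\top,\dot q^\top)^\top$ and
\[
 A:=\begin{bmatrix}0&I\\-I&-I\end{bmatrix},\qquad
 R(\sigma):=\exp(-A\sigma)\begin{bmatrix}0\\I\end{bmatrix}.
\]
The matrix $G:=\int\alpha(\sigma-p-2)R(\sigma)R(\sigma)^\top d\sigma$ is positive definite by controllability. Let $\gamma$ be smooth, with $\gamma(\sigma)=0$ for $\sigma\le p$ and $\gamma(\sigma)=1$ for $\sigma\ge p+1$. The control law is
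\begin{subequations}\label{law}
\begin{align}
 \tau&=M(q)(-\tilde q-\dot q+v)+C(q,\dot q)\dot q+g(q)-\gamma(\sigma)\,b\,\varphi^\top\hat\theta,\\
 v&=-\alpha(\sigma-p-2)R(\sigma)^\top G^{-1}\nu,\\
 \dot\nu&=\alpha(\sigma-p-1)\exp(-A\sigma)E,\qquad\nu(0)=0\in\R^{2n}.
\end{align}
\end{subequations}
The complete controller has order $m_c+p+2n+1$.

\begin{remark}
Like the extensions used in \cite{CML}, these schemes rely on their prescribed initialization. They are meant to settle the question of order, and no claim is made about their numerical conditioning.
\end{remark}

\section{Convergence and minimality analysis}\label{sec:main}

\begin{proposition}[Uniform FT convergence]\label{prop:up}
Let $\varphi$ satisfy \eqref{pe}, and let $L:=\max\{1,\sup_t\|\varphi(t)\|\}$. For every $\theta\in\R^p$, the estimator \eqref{reset} gives $\hat\theta(t)=\theta$ for all $t>\sqrt{T/\mu}+pT$. The estimator \eqref{est} has a unique, bounded solution and gives $\hat\theta(t)=\theta$ for all
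\begin{equation}\label{Ts}
 t\ge T_s:=p\Big(\frac12+T\Big\lceil\frac{L^2}{2\mu}\Big\rceil\Big).
\end{equation}
Both estimators are regular.
\end{proposition}

\begin{proof}
In stage $k$ we have
\begin{equation}\label{piv}
 \rho_k=\varphi^\top d,\qquad d:=(-z_{1k},\dots,-z_{k-1,k},1,0,\dots,0)^\top,\qquad\|d\|\ge1 .
\end{equation}

Consider first the estimator with resets. The vector $d$ is constant in each stage. By \eqref{pe}, every interval of length $T$ contains a time at which $|\varphi^\top d|\ge\sqrt{\mu/T}$. So after time $\sqrt{T/\mu}$ no stage $k\le p$ lasts longer than $T$. The first reset time in a stage exists by right-continuity. Dividing \eqref{red} by $\rho_k$ and eliminating $\theta_k$ from \eqref{inv} shows that \eqref{reset} yields \eqref{inv} with $k+1$ in place of $k$. This proves convergence. The new residuals vanish on the sample that caused the reset. Thus, for $\omega\equiv1$, each pulse causes at most one reset, and the estimator belongs to class (P2).

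Now consider \eqref{est}. We show by induction that, at the start of stage $k$, \eqref{inv} holds and all registers that do not appear in \eqref{inv} are zero. This is true for $k=1$.

While $s\le\frac12$, the entries $z_{ij}$ with $i<k$ are constant. Hence the residuals are bounded functions of time, the solution is unique, and \eqref{red} holds. By \eqref{esta} and \eqref{piv},
\[
 \dot\sigma\ge\min\{1,\rho_k^2\}\ge\frac{(\varphi^\top d)^2}{L^2\|d\|^2}.
\]
Therefore $s$ reaches $\frac12$ within time $T\lceil L^2/(2\mu)\rceil$. Since $\dot\sigma=\rho_k^2$ wherever $\alpha(s)\ne0$, we have $\int\alpha(s)\rho_k^2\,dt=1$ over this half of the stage. Multiplying \eqref{red} by $\alpha(s)\rho_k$ and integrating, we find that at $s=\frac12$
\begin{equation}\label{row}
 \theta_k+\sum_{j=k+1}^pz_{kj}\theta_j=z_{k,p+1}.
\end{equation}

While $\frac12\le s\le1$, we have $\dot\sigma=1$ and the $z_{kj}$ are constant. Equation \eqref{estc} has a unique forward solution because $S$ is increasing, and \eqref{estd} is then a quadrature. By \eqref{row}, for $i<k$,
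\[
 \frac{d}{dt}\Big(\sum_{j=k}^pz_{ij}\theta_j-z_{i,p+1}\Big)
 =-\beta(s)S(z_{ik})\Big(\theta_k+\sum_{j=k+1}^pz_{kj}\theta_j-z_{k,p+1}\Big)=0,
\]
so \eqref{inv} is preserved. As long as $z_{ik}\neq0$,
\begin{equation}\label{atan}
 \frac{d}{dt}\arctan|z_{ik}|^{1/2}=-\frac{\beta(s)}2 .
\end{equation}
Since $\int\beta=\pi$, every $z_{ik}$ is zero at the end of the stage. Together with \eqref{row}, this completes the induction and gives \eqref{Ts}. Afterwards the registers are constant and $\sigma\le p+4$.

Regularity follows from the next statement, proved in Appendix~\ref{app:reg}.

\begin{claim}\label{cl:reg}
Suppose that, for every $l\ge1$, the input $w$ agrees on $[l-1,l)$ with a smooth function of $(t,\xi)\in[l-1,l]\times D_l$. Then, for every $k$, the state of \eqref{est} at time $k$ is smooth on a dense open subset of $D_k$.
\end{claim}
The pulse trains \eqref{pulse} satisfy this hypothesis.
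\end{proof}

The next proposition is the core of the paper. It says that a regular system needs $r(p+1-r)$ states to hold $r$ exact equations on $\theta$, no matter how many pulses it has processed. The equations need not be linear.

\begin{proposition}[Persistent ambiguity]\label{prop:low}
Consider any recursion \eqref{rec} of order $m$, with fixed $x_0$, that satisfies Assumption~\ref{ass}. Let $r\in\{1,\dots,p\}$ satisfy
\[
 m<r(p+1-r).
\]
\begin{itemize}
\item[(i)] For each $k$ there is a dense open set $\mathcal G_k\subset D_k$ with the following property. For $\xi=(\theta,\psi_1,\dots,\psi_k)\in\mathcal G_k$, the parameter components of the points $\xi'\in D_k$ with $X_k(\xi')=X_k(\xi)$ form a set that contains a submanifold through $\theta$ of dimension at least $p-r+1$.
\item[(ii)] For any real-valued Borel functions $\kappa_0,\kappa_1,\dots$, there is a residual subset of $D_\infty$ on which
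\[
 \kappa_k(x_k,\psi_{k+1})\ne\psi_{k+1}^\top\theta\qquad\text{for every }k\ge0 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
(i) Fix $k$, and regard $X_0,\dots,X_k$ as functions on $D_k$. Let $\mathcal G_k$ consist of the points having a neighborhood on which these functions are $C^2$ and the maps
\begin{equation}\label{maps}
 X_j,\qquad (X_j,\theta),\qquad (X_{j-1},\psi_j,\eta_j),\qquad 1\le j\le k,
\end{equation}
have constant rank. The rank of a $C^1$ map is locally constant on a dense open set. Hence $\mathcal G_k$ is open and dense.

Take a product of open balls $O=O_0\times O_1\times\dots\times O_k\subset\mathcal G_k$. On $O$ the logic variables are constant and can be ignored. For $\xi\in O$ and $0\le j\le k$, define subspaces of $\R^p$ by
\[
 V_j(\xi):=d\theta\big(\ker dX_j(\xi)\big),\qquad N_j(\xi):=V_j(\xi)^\perp .
\]
Thus $V_j$ consists of the parameter variations that a variation of the past pulses can hide from the state. Its complement $N_j$ consists of the differentials of the equations on $\theta$ that the state holds. Let $\partial_\psi$ denote the differential with respect to all the $\psi_i$, with $\theta$ fixed. The following is proved in Appendix~\ref{app:N}.

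\begin{claim}\label{cl:N}
On $O$ the following hold.
\begin{itemize}
\item[(a)] $N_j$ has constant dimension $c_j=\rank dX_j-\rank\partial_\psi X_j$. It is a $C^1$ function of $(\theta,\psi_1,\dots,\psi_j)$ with values in $\Gr(c_j,p)$.
\item[(b)] $N_0=\{0\}$, and $N_j\subset N_{j-1}+\R\psi_j$ for $j\ge1$.
\item[(c)] $\rank\partial_\psi N_j\le\rank\partial_\psi X_j$.
\end{itemize}
\end{claim}

Suppose that some $c_j$ is at least $r$, and let $J$ be the first such index. By (b), $c_J=r$. Fix $\theta\in O_0$. By (a) and (b), Lemma~\ref{lem:grass} applies to $N_0,\dots,N_J$. It gives a point of $O$ at which $\rank\partial_\psi N_J=r(p-r)$. At that point, (a) and (c) give
\[
 m\ge\rank dX_J=r+\rank\partial_\psi X_J\ge r+r(p-r),
\]
contrary to the hypothesis. Hence $c_k\le r-1$, that is, $\dim V_k\ge p-r+1$.

By the rank theorem, the level set of $X_k$ through a point of $O$ is locally a manifold. The restriction of $\theta$ to it has constant rank $\dim V_k$. A second use of the rank theorem proves (i).

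(ii) Since $N_k$ is a proper subspace that depends continuously on $\xi$, the set
\[
 \mathcal H:=\{(\xi,\psi_{k+1})\in\mathcal G_k\times B_{k+1}:\ \psi_{k+1}\notin N_k(\xi)\}
\]
is open and dense in $D_{k+1}$. Near a point of $\mathcal H$, the map $P:=(X_k,\psi_{k+1})$ has constant rank. Moreover, $d\eta_{k+1}$ does not vanish on $\ker dP$, because $\psi_{k+1}$ is not orthogonal to $V_k$.

Take the coordinates given by the rank theorem for $P$. Among the coordinates on which $P$ does not depend, there is one along which $\eta_{k+1}$ has nonzero derivative. Replace it by $\eta_{k+1}$. This gives local coordinates $(\zeta,\eta_{k+1})$ in which $P$ depends on $\zeta$ only. In this chart, the set where $\kappa_k(P)=\eta_{k+1}$ is contained in the graph of a Borel function of $\zeta$. It is meagre by Lemma~\ref{lem:std}.

Countably many such charts cover $\mathcal H$. So equality at step $k$ holds only on a meagre subset of $D_{k+1}$, whose preimage in $D_\infty$ is meagre. A union over $k$ completes the proof.
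\end{proof}

\begin{theorem}[Minimal order]\label{thm:main}
The least order of a regular FT convergent estimator is $m_*=\lfloor(p+1)^2/4\rfloor$. For a regular estimator of smaller order, there is a residual set of data in $D_\infty$ for which $\hat\theta(k)\ne\theta$ at every integer time $k\ge0$.

Among regular FT convergent estimators given by a continuous time-invariant differential equation, the least order lies between $m_*$ and $m_c=\lfloor(p+2)^2/4\rfloor$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:up}. For $r=\lfloor(p+1)/2\rfloor$ we have $r(p+1-r)=m_*$. If $m<m_*$, apply Proposition~\ref{prop:low}(ii) with $\kappa_k(x,\psi)=\psi^\top h(k,x)$. The resulting residual set is nonempty, and all its regressors are PE by Lemma~\ref{lem:pe}.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:low} uses only that $\Theta$ and the $B_k$ are open and nonempty. Arbitrarily accurate prior knowledge of $\theta$ and of the pulse amplitudes therefore does not reduce the order. The proposition also applies as it stands to discrete-time estimators, which are given directly by \eqref{rec}.
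\end{remark}

\begin{remark}
In class (P2), or when the $X_k$ are real analytic, the sets $\mathcal G_k$ and $\mathcal H$ have full Lebesgue measure. Graphs of Borel functions are null sets. For these systems, Proposition~\ref{prop:low}(ii) therefore holds with probability one under any distribution of the data whose finite-dimensional marginals have densities.
\end{remark}

A controller is only asked to regulate, and it can also store information in the state of the plant. Neither fact removes the quadratic cost.

\begin{proposition}[Order of FT adaptive controllers]\label{prop:ctrl}
Every regular, FT regulating, continuous controller for \eqref{el} has order at least $m_*-2n$. The controller \eqref{filt}, \eqref{est}--\eqref{law}, of order $m_c+p+2n+1$, is continuous, regular and FT regulating. Its settling time is at most $T_s+3$, with $T_s$ computed from \eqref{Ts} for $\Omega$. This bound is independent of $\theta$ and of the initial state of the plant.
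\end{proposition}

\begin{proof}
Consider a controller as in the first assertion, and suppose that $m+2n<m_*$. Fix an initial condition, a pulse $\omega$ and a radius $\varepsilon$ for which the closed loop is regular.

Let $\tau_k(s;x,\psi)$, $0\le s\le1$, be the torque produced by \eqref{ctrl} at time $k+s$ when it starts from $x$ at time $k$ and receives the inputs $(q_d,0,\omega(s)\psi)$. By forward uniqueness, the set of $(x,\psi)$ for which this solution exists on $[0,1]$ is open, and the solution depends continuously on $(x,\psi)$ there \cite[Chs.~II and V]{Hart}. On that set define
\[
 \kappa_k(x,\psi):=\frac{\int_0^1\omega(s)\,b^\top\big[g(q_d)-\tau_k(s;x,\psi)\big]ds}{\int_0^1\omega(s)^2ds},
\]
and put $\kappa_k=0$ elsewhere. This is a Borel function of the closed-loop state and of $\psi$.

If $q\equiv q_d$ on $[k,k+1]$, then \eqref{el} gives $b^\top[g(q_d)-\tau]=\varphi^\top\theta$ almost everywhere on that interval. Hence $\kappa_k(x(k),\psi_{k+1})=\psi_{k+1}^\top\theta$. By Lemma~\ref{lem:pe}, $\Omega$ is PE for every pulse train. FT regulation therefore forces this equality for all large $k$, at every point of $D_\infty$. This contradicts Proposition~\ref{prop:low}(ii), applied to the closed loop.

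For the proposed controller, $y_f=\Omega^\top\theta$ holds regardless of the motion. By Proposition~\ref{prop:up}, $\sigma$ reaches $p$ by time $T_s$, and $\hat\theta=\theta$ from then on. The error satisfies
\[
 \dot E=AE+\begin{bmatrix}0\\I\end{bmatrix}\Big(v+M(q)^{-1}b\,\varphi^\top\big(\theta-\gamma(\sigma)\hat\theta\big)\Big).
\]
The last term is bounded, and the equations are otherwise linear in $(E,\nu)$, so solutions are complete. For $p\le\sigma\le p+3$ we have $\dot\sigma=1$. For $p+1\le\sigma\le p+3$ it follows that
\[
 \frac{d}{dt}\big[\exp(-A\sigma)E\big]=R(\sigma)v .
\]
On $[p+1,p+2]$ we have $v=0$. The bracket is then constant, and $\nu$ acquires its value because $\int\alpha=1$. On $[p+2,p+3]$ the state $\nu$ is constant, and the bracket changes by $-GG^{-1}\nu=-\nu$. Thus $E=0$ when $\sigma=p+3$, and afterwards $\dot E=AE$.

The only non-Lipschitz equations are \eqref{estc}--\eqref{estd}. While they act, they are decoupled from the other states except for the clock, which runs at unit speed. This gives both forward uniqueness properties. Regularity is verified at the end of Appendix~\ref{app:reg}.
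\end{proof}

\begin{remark}
Asymptotic regulation of \eqref{el} needs only the $p$ states of a gradient adaptation law \cite{SL}. If the force has a known bound, discontinuous sliding-mode feedback can reject it without adaptation. The quadratic cost arises when exact regulation and continuity are required together. The exogenous nature of $\varphi$ also matters: Proposition~\ref{prop:ctrl} makes no assertion about the set-point problem of \cite{CML}, where the regressor depends only on the controlled motion.
\end{remark}

The bound does apply to time-invariant potentials when they are identified from the power balance, one of the parameterizations used in \cite{CML} and developed in \cite{ROB}. Consider
\begin{equation}\label{el2}
 M(q)\ddot q+C(q,\dot q)\dot q+\Psi(q)\theta=\tau,\qquad\Psi:=(\partial U/\partial q)^\top,
\end{equation}
where $M$ and $C$ are known and as above, and $U:\R^n\to\R^p$ is smooth and known. With $K:=\frac12\dot q^\top M\dot q$, the power balance is
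\begin{equation}\label{pb}
 \dot q^\top\tau-\dot K=\varphi^\top\theta,\qquad\varphi:=\frac{d}{dt}U(q).
\end{equation}
A \emph{power-balance estimator} is an estimator whose inputs are $q$, $\dot q$ and the supplied power $\dot q^\top\tau$.

Suppose that $\rank\Psi(q_*)=p$ at some $q_*$. Then $U$ has a smooth local right inverse $Q$ with $Q(U(q_*))=q_*$. For a sufficiently small smooth $\vartheta\not\equiv0$ with compact support in $(0,1)$, consider the motions
\begin{equation}\label{motion}
 q(t)=Q\big(U(q_*)+\vartheta(t-k+1)\psi_k\big),\qquad t\in[k-1,k).
\end{equation}
They are produced by smooth bounded torques. A power-balance estimator is regular if Assumption~\ref{ass} holds along one such family of motions.

\begin{corollary}\label{cor}
Let $\rank\Psi(q_*)=p$. Consider the regular power-balance estimators that reach $\theta$ in finite time and stay there, for every $\theta\in\Theta$ and every smooth motion with $(q,\dot q)$ bounded and $\Omega$ PE. Their least order lies between $m_*$ and $m_c+p+1$. The upper bound is realized by a continuous estimator whose filters are initialized from $(q(0),\dot q(0))$.
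\end{corollary}

\begin{proof}
Along \eqref{motion}, $\varphi$ is the pulse train with $\omega=\dot\vartheta$. So $\Omega$ is PE by Lemma~\ref{lem:pe}. All these motions start at $(q_*,0)$. On $[k-1,k)$ the signals $q$, $\dot q$ and $\dot K$ are determined by $\psi_k$. By \eqref{pb}, the power is determined by $(\psi_k,\eta_k)$. The estimator thus has the form \eqref{rec}, and the lower bound follows as in Theorem~\ref{thm:main}.

For the upper bound, introduce $p+1$ filter states $\varpi$ and $\varrho$ by
\[
 \Omega=U(q)-\varpi,\quad\dot\varpi=\Omega,\qquad y_f=\varrho-K,\quad\dot\varrho=-y_f+\dot q^\top\tau,
\]
initialized so that $\Omega(0)=0$ and $y_f(0)=0$. Then \eqref{filt} holds and $y_f=\Omega^\top\theta$. Drive \eqref{est} by $(\Omega,y_f)$, and apply Proposition~\ref{prop:up} and Claim~\ref{cl:reg}.
\end{proof}

\section{Examples}\label{sec:ex}

The table compares the orders involved. For the Kreisselmeier extension it counts only the independent entries of the symmetric matrix and the extended output.

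\begin{center}
\begin{tabular}{lrrrr}
\hline
Number of parameters $p$ & 3 & 5 & 10 & 40\\
\hline
Gradient law (exponential convergence) & 3 & 5 & 10 & 40\\
Minimal regular FT estimator, $m_*$ & 4 & 9 & 30 & 420\\
Continuous FT estimator \eqref{est}, $m_c$ & 6 & 12 & 36 & 441\\
Kreisselmeier extension, $p(p+3)/2$ & 9 & 20 & 65 & 860\\
\hline
\end{tabular}
\end{center}

For $p=3$, the continuous estimator has a clock and five registers, which hold $z_{12},z_{13},z_{14},z_{23},z_{24}$. Stage 2 drives $z_{12}$ to zero, and stage 3 reuses that register for $z_{34}$.

\subsection{Case 1: A gradient law with a fractional power}

Consider
\[
 \dot{\hat\theta}=-\varphi\lceil\varphi^\top\hat\theta-y\rfloor^a,\qquad0<a<1,
\]
and take $\omega\equiv1$. During the $k$th pulse, the prediction error $\delta=\psi_k^\top\hat\theta-\eta_k$ moves to
\[
 \delta^+=\sign(\delta)\big(|\delta|^{1-a}-(1-a)\|\psi_k\|^2\big)_+^{1/(1-a)},
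\]
and $\hat\theta$ changes by $(\delta^+-\delta)\psi_k/\|\psi_k\|^2$. The law belongs to class (P2).

If $\psi_k=e_k$ exactly, the components decouple, and $\hat\theta$ reaches $\theta$ after finitely many pulses. For $p\ge3$ we have $p<m_*$. So for generic data with $\|\psi_k-e_k\|<\varepsilon$ it never does, however small $\varepsilon$ is. By Theorem~\ref{thm:main}, the same holds after any redesign of the nonlinearity, the gains or the auxiliary dynamics that stays regular and uses fewer than $m_*$ states.

\subsection{Case 2: A planar arm}

For a serial arm with $n$ revolute joints in a vertical plane, with centers of mass on the link axes, the potential energy is $\theta^\top U(q)$ with
\[
 U_i(q)=-\cos(q_1+\dots+q_i),\qquad i=1,\dots,n .
\]
The arm simulated in \cite{CML} is the case $n=2$. Here $p=n$ and $\det\Psi(q)=\prod_{i=1}^n\sin(q_1+\dots+q_i)$, so the rank condition holds. Treat the inertia matrix as known and the gravity coefficients as ranging over an open set. By Corollary~\ref{cor}, their FT identification by a regular power-balance estimator takes $n^2/4+O(n)$ states. Exponential identification takes at most $2n+1$ states, namely the filters and a gradient law.

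\section{Conclusions}\label{sec:concl}

For regular estimators under persistent excitation, passing from exponential to finite-time convergence raises the required order from at most $p$ to exactly $\lfloor(p+1)^2/4\rfloor$. A memory of the same order of magnitude as a regressor extension is thus necessary. For large $p$, half of the usual states can be removed without giving up continuity or a uniform settling time. The same leading term governs the two Euler--Lagrange problems considered here.

Two questions are left open. The first is the exact order for continuous differential equations, where the two bounds differ by $\lfloor p/2\rfloor+1$. The second is whether a quadratic lower bound survives when the state is assumed only to depend continuously on the data. By Remark~\ref{rem:need}, measurable dependence is not enough.

\appendix

\section{Proof details}

\subsection{Proof of Claim \ref{cl:reg}}\label{app:reg}

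Call \emph{phases} the clock intervals $[j/2,(j+1)/2)$, $0\le j<2p$, and $[p,\infty)$. Call \emph{breakpoints} the integer times and the times at which the clock enters a new phase. The clock is nondecreasing, so there are at most $k+2p$ breakpoints in $(0,k]$.

Suppose that, on a nonempty open set $O\subset D_k$, a breakpoint $t_0<k$ and the state at $t_0$ are smooth functions of $\xi$. We show that the same holds for the next breakpoint $t_1$ on a smaller nonempty open set. Starting from $t_0=0$ and an arbitrary $O$, this proves the claim.

The index of the interval $[l-1,l)$ containing $t_0$ is an upper semicontinuous function of $\xi$ with finitely many values. So is the index of the phase containing $\sigma(t_0)$. After shrinking $O$, both are constant.

In the first half of a stage, and in the last phase, the equations are smooth on a neighborhood of the closed phase. Also, $\dot\sigma=1$ at the end of each bounded phase. If the phase ends strictly before time $l$ for some $\xi$, the implicit function theorem shows that $t_1$ and the state at $t_1$ are smooth near that $\xi$. Otherwise $t_1=l$ throughout $O$, and the state at that time is smooth.

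In the second half of stage $j$ we have $\dot\sigma=1$. The same alternative makes $t_1$ smooth on a smaller open set. Then $I:=\int_{t_0}^{t_1}\beta(s)\,dt\ge0$ is smooth as well. By \eqref{atan}, for $i<j$,
\[
 z_{ij}(t_1)=\sign(z_{ij}(t_0))\,\tan^2\Big[\Big(\arctan|z_{ij}(t_0)|^{1/2}-\frac I2\Big)_+\Big].
\]
This function of $\xi$ is continuous, and it is smooth wherever it is nonzero. It is either nonzero on some smaller open set or identically zero. So, after finitely many shrinkings, all these functions are smooth. The remaining entries that move are
\[
 z_{ij'}(t_1)=z_{ij'}(t_0)+\big[z_{ij}(t_1)-z_{ij}(t_0)\big]z_{jj'}(t_0),\qquad i<j<j',
\]
and they are smooth too. This proves the claim.

In the closed loop of Proposition~\ref{prop:ctrl}, the inputs $(\Omega,\Omega^\top\theta)$ satisfy the hypothesis of the claim. While $\sigma\le p$, we have $\nu=0$ and
\[
 \ddot q=-\tilde q-\dot q+M(q)^{-1}b\,\varphi^\top\theta .
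\]
This equation is smooth on each pulse and does not involve the registers. Moreover, $\varrho=b^\top M\dot q-\Omega^\top\theta$. In the last phase the whole closed loop is smooth on each pulse. The same induction over breakpoints therefore applies to the full closed-loop state. \qed

\subsection{Proof of Claim \ref{cl:N}}\label{app:N}

(a) The kernel of the restriction of $d\theta$ to $\ker dX_j$ is $\ker d(X_j,\theta)$. Hence
\[
 \dim V_j=\rank d(X_j,\theta)-\rank dX_j=p+\rank\partial_\psi X_j-\rank dX_j .
\]
This number is constant on $O$, and it gives the formula for $c_j$. The matrix $dX_j$ is $C^1$. Kernels and images of $C^1$ matrix functions of constant rank are $C^1$ families of subspaces, so $V_j$ and $N_j$ are $C^1$. They do not depend on $\psi_i$ for $i>j$, because $X_j$ does not.

(b) Since $X_0$ is constant, $V_0=\R^p$. Let $j\ge1$, and let $a\in V_{j-1}(\xi)$ satisfy $\psi_j^\top a=0$. There is a tangent vector $\delta\xi\in\ker dX_{j-1}$ with $\delta\theta=a$. We may take $\delta\psi_j=0$, since $X_{j-1}$ does not depend on $\psi_j$. Then $d\eta_j(\delta\xi)=\psi_j^\top a=0$.

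Thus $\delta\xi$ lies in the kernel of the differential of the third map in \eqref{maps}. That map has constant rank, so $\delta\xi$ is tangent to a curve along which it is constant. By \eqref{rec}, $X_j$ is constant along the same curve; no regularity of $F_j$ is needed here. Hence $a\in V_j(\xi)$. We have shown that $V_{j-1}\cap\psi_j^\perp\subset V_j$. Taking orthogonal complements gives (b).

(c) By definition,
\[
 V_j(\xi)=\{a\in\R^p:\ (0,a)\in\operatorname{im}d(X_j,\theta)(\xi)\}.
\]
By the rank theorem, $(X_j,\theta)$ maps a small neighborhood of any point of $O$ onto a submanifold of $\R^m\times\R^p$. The image of its differential is the tangent space of that submanifold. In this neighborhood, therefore, $V_j(\xi)$ depends only on the point $(X_j(\xi),\theta)$.

So $N_j$ is locally constant along the level sets of $(X_j,\theta)$. Their tangent spaces are $\{0\}\times\ker\partial_\psi X_j$. It follows that $\ker\partial_\psi X_j\subset\ker\partial_\psi N_j$, which proves (c). \qed

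\section{Technical lemmata}

\begin{lemma}\label{lem:grass}
Let $O_1,\dots,O_J\subset\R^p$ be nonempty open sets, and let $1\le r\le p$. Let $N_0=\{0\}$, and let $N_j:O_1\times\dots\times O_j\to\Gr(c_j,p)$ be $C^1$ maps such that
\[
 N_j(\psi_1,\dots,\psi_j)\subset N_{j-1}(\psi_1,\dots,\psi_{j-1})+\R\psi_j,\qquad1\le j\le J .
\]
If $c_j<r$ for $j<J$ and $c_J=r$, then $dN_J$ has rank $r(p-r)$ at some point.
\end{lemma}

\begin{proof}
Let $N$ be a $C^1$ family of subspaces and $u$ a point of its domain. The tangent space of the Grassmannian at $N(u)$ is $\Hom(N(u),\R^p/N(u))$. The differential is computed as follows. For $a\in N(u)$, take any local $C^1$ section $\mathsf s$ of $N$ with $\mathsf s(u)=a$. Then $dN(\delta u)$ sends $a$ to $d\mathsf s(\delta u)$ modulo $N(u)$.

For an $r$-dimensional subspace $W\supset N(u)$, let
\[
 \Lambda_{N,W}:\ \delta u\longmapsto\big(a\mapsto d\mathsf s(\delta u)\bmod W\big)\in\Hom\big(N(u),\R^p/W\big).
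\]
Call $W$ \emph{good for $N$ at $u$} if $\Lambda_{N,W}$ is onto. We prove by induction that each $N_j$, $0\le j\le J$, has a good subspace at some point. For $j=J$ this subspace must be $N_J(u)$ itself. Then $dN_J$ is onto at $u$, which is the assertion.

For $j=0$ the target space is zero, so every $W$ is good. Let $1\le j\le J$, and suppose that $N_{j-1}$ has a good subspace at $u$. Write $H:=N_{j-1}(u)$ and $c:=\dim H<r$.

\emph{Moving the good subspace.} Consider $W=H+\operatorname{span}\{w_1,\dots,w_{r-c}\}$. It is $r$-dimensional and good precisely when the $w_i$ are independent modulo $H$ and
\[
 \operatorname{im}dN_{j-1}(u)+\Hom(H,W/H)=\Hom(H,\R^p/H).
\]
The space $\Hom(H,W/H)$ is spanned by the maps $a\mapsto\ell(a)w_i\bmod H$, where $\ell$ runs over a basis of the dual of $H$. So both conditions say that a matrix with entries affine in the $w_i$ has full rank. Together they amount to the nonvanishing of one polynomial in $(w_1,\dots,w_{r-c})$, namely a product of sums of squared minors. By the induction hypothesis this polynomial is not identically zero. Hence it is nonzero at some point with $w_1\in O_j$. Fix that $W$, and take $\psi_j=w_1$.

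\emph{Adding the new direction.} Near $(u,\psi_j)$, the family $N':=N_{j-1}\oplus\R\psi_j$ is $C^1$, and $N'(u,\psi_j)\subset W$. It is spanned by sections of $N_{j-1}$, which do not depend on $\psi_j$, and by the section $\psi_j$. Accordingly,
\[
 \Lambda_{N',W}(\delta u,\delta\psi_j)=\big(\Lambda_{N_{j-1},W}(\delta u),\ \delta\psi_j\bmod W\big)
\]
as an element of $\Hom(H,\R^p/W)\times\R^p/W$. This map is onto.

\emph{Forgetting.} Since $N_j\subset N'$, every section of $N_j$ is a section of $N'$. Hence $\Lambda_{N_j,W}$ is $\Lambda_{N',W}$ followed by the restriction of linear maps from $N'(u,\psi_j)$ to $N_j(u,\psi_j)$. Restriction is onto. So $W$ is good for $N_j$ at $(u,\psi_j)$.
\end{proof}

\begin{lemma}\label{lem:pe}
Every pulse train \eqref{pulse} is PE with $T=p+1$ and $\mu=\frac14\int_0^1\omega^2$. Its filtered version \eqref{filt} is also PE.
\end{lemma}

\begin{proof}
The matrix $[\psi_{k+1}\ \cdots\ \psi_{k+p}]$ differs from a permutation matrix by a matrix of norm at most $\varepsilon\sqrt p\le\frac12$. Hence $\sum_{i=1}^p\psi_{k+i}\psi_{k+i}^\top\ge\frac14I$. Every interval of length $p+1$ contains $p$ consecutive pulses, which proves the first assertion.

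Choose a smooth $\lambda$ with compact support in $(0,1)$ and $\int\lambda\omega=1$. For a unit vector $a$, integration by parts in \eqref{filt} gives
\[
 a^\top\psi_k=\int_0^1\big(\lambda(s)-\dot\lambda(s)\big)\,a^\top\Omega(k-1+s)\,ds .
\]
Thus $(a^\top\psi_k)^2\le\|\lambda-\dot\lambda\|_{L^2}^2\int_{k-1}^k(a^\top\Omega)^2dt$. Summing over $p$ consecutive pulses proves the second assertion.
\end{proof}

\begin{lemma}[Standard facts]\label{lem:std}
(a) (Rank theorem.) A $C^2$ map of constant rank $c$ between open subsets of Euclidean spaces has the form $(u_1,u_2,\dots)\mapsto(u_1,\dots,u_c,0,\dots,0)$ in suitable local $C^2$ coordinates.

(b) The graph of a Borel function from a Borel subset of $\R^l$ to $\R$ is meagre and Lebesgue null in $\R^{l+1}$.
\end{lemma}

Part (b) follows from the Kuratowski--Ulam theorem \cite[Theorem~8.41]{Kech} and Fubini's theorem, since the graph is a Borel set whose vertical sections have at most one point.

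\end{document}
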